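\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Rates of Convergence of Surrogate Risk Minimizers: A Proof Without Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifiers are usually trained with a convex surrogate loss and evaluated with the 0-1 loss. How fast does the second risk converge, given a rate for the first? Zhang, Liu, and Tao showed that an excess surrogate risk of order $n^{-p}$ gives an excess 0-1 risk of order $Sn^{-pI}$, where $I$ and $S$ are the consistency intensity and the conductivity of the loss. Their proof rests on the comparison inequality of Bartlett, Jordan, and McAuliffe. In this paper, we prove both results from the definition of convexity. We move the classifier along a single direction, bound the change in the loss on each example, and take one expectation. The proof uses no conditional probabilities, no description of the Bayes classifier, and no measurable selection. It also needs no convexity, monotonicity, or inversion of the $\psi$-transform, and it yields the optimal leading constant.
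\end{abstract}

\section{Introduction}
The quality of a binary classifier is its probability of error. Since the empirical version of this quantity is hard to minimize, algorithms such as the support vector machine, AdaBoost, and logistic regression minimize a convex surrogate $\phi$ instead. Their statistical analysis then bounds the excess surrogate risk, and this bound has to be converted into one on the probability of error.

What is lost in the conversion? Zhang~\cite{Z04} and Bartlett, Jordan, and McAuliffe~\cite{BJM} answered this with inequalities between the two excess risks. The inequality of~\cite{BJM} involves a function $\psi$ computed from $\phi$. Zhang, Liu, and Tao~\cite{ZLT} summarized the behavior of $\psi$ near zero by two numbers, the \emph{consistency intensity} $I$ and the \emph{conductivity} $S$. Their main theorem~\cite[Theorem~2]{ZLT} turns a surrogate rate $\mathcal{O}(1/n^p)$ into the rate $\mathcal{O}(S/n^{pI})$ for the 0-1 risk.

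In this paper, we give a short proof of that theorem which assumes none of these results. The usual argument compares a classifier $f$ with the best possible score at every input. We compare it only with the functions $f+zd$, where $z\ge0$ is a constant and $d$ is a positive multiple of $\sgn h-\sgn f$ for any better classifier $h$. Optimizing the step $z$ is exactly the minimization that defines $\psi$.

\textbf{Advantages and Limitations.} The whole proof consists of Lemma~\ref{lem} and Theorem~\ref{thm}. Its tools are the two-point convexity inequality and the linearity of expectation. The statements are due to~\cite{BJM} and~\cite{ZLT}, and the direction $d$ comes from agnostic boosting~\cite{KK,GS}; our contribution is the proof. Like the theorem of~\cite{ZLT}, it concerns convex losses, and it does not recover the results of~\cite{BJM} for non-convex ones.

\textbf{Organization.} Section~\ref{sec:pre} fixes the definitions and reviews earlier proofs. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:app} treats the standard losses and examines the scope of the statement. Section~\ref{sec:end} concludes.

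\section{Preliminaries}\label{sec:pre}
The proof needs only the definitions in Sections~\ref{sec:not} and~\ref{sec:cons}. The results recalled in Section~\ref{sec:prior} are there for comparison.

\subsection{Notation}\label{sec:not}
Let $(X,Y)$ be a random pair in $\mathcal{X}\times\{-1,+1\}$, and let $\phi:\mathbb{R}\to[0,\infty)$ be a convex loss. We set $\sgn 0=+1$. For a measurable $f:\mathcal{X}\to\mathbb{R}$, the 0-1 risk and the $\phi$-risk are
\begin{align}
R(f)&=P(\sgn f(X)\ne Y)=\frac{1-\E[Y\sgn f(X)]}{2},\label{eq:R}\\
R_\phi(f)&=\E[\phi(Yf(X))].
\end{align}
Their infima over all measurable functions are $R^*$ and $R_\phi^*$. The latter is finite, being at most $\phi(0)$. We write $f_n$ for the empirical $\phi$-risk minimizer on a sample of size $n$, although nothing below depends on how $f_n$ is obtained.

\subsection{Consistency, Intensity, and Conductivity}\label{sec:cons}
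For numbers $\eta\in[0,1]$ and $z\in\mathbb{R}$, put
\[
C(\eta,z)=\eta\phi(z)+(1-\eta)\phi(-z)
\]
and $C^*(\eta)=\inf_{z\in\mathbb{R}}C(\eta,z)$. The $\psi$-transform of $\phi$ is
\[
\psi(t)=\phi(0)-C^*\bigl(\tfrac{1+t}{2}\bigr),\qquad 0\le t\le1.
\]

\begin{definition}[\cite{BJM}]\label{def:cons}
The loss $\phi$ is Bayes-risk consistent, or classification-calibrated, if for every $\eta\ne1/2$,
\[
C^*(\eta)<\inf\{C(\eta,z):z(2\eta-1)\le0\}.
\]
\end{definition}

Thus negative $z$ can be left out of the infimum defining $C^*(\eta)$ when $\eta>1/2$. That is,
\begin{equation}\label{eq:psi}
\psi(t)=\phi(0)-\inf_{z\ge0}C\bigl(\tfrac{1+t}{2},z\bigr),\qquad 0<t\le1.
\end{equation}
This is our only use of consistency.\footnote{The other two formulations in~\cite{ZLT} give~\eqref{eq:psi} just as directly. One requires the minimizer of $C(\eta,\cdot)$ to have the sign of $2\eta-1$. The other requires $\phi'(0)<0$, in which case $C(\frac{1+t}{2},z)\ge\phi(tz)\ge\phi(0)=C(\frac{1+t}{2},0)$ for $z\le0$.}

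\begin{definition}[\cite{ZLT}]\label{def:IS}
Suppose that, for some $\alpha,M>0$,
\begin{equation}\label{eq:IS}
\lim_{t\to0+}\frac{\psi(t)}{Mt^\alpha}=1.
\end{equation}
Then $\phi$ has consistency intensity $I=1/\alpha$ and conductivity $S=M^{-1/\alpha}$.
\end{definition}

A statement about $I$ and $S$ presupposes~\eqref{eq:IS}. It is asserted in~\cite[Lemma~3]{ZLT} that every convex consistent loss satisfies~\eqref{eq:IS}, but there are exceptions (Proposition~\ref{prop}). Our theorem covers every loss for which $I$ and $S$ are defined, and our lemma covers the exceptions as well.

\subsection{Earlier Proofs in Surrogate Risk Optimization}\label{sec:prior}
For a convex consistent loss, the comparison inequality of~\cite{BJM} reads
\begin{equation}\label{eq:BJM}
\psi(R(f)-R^*)\le R_\phi(f)-R_\phi^*.
\end{equation}
Its standard proof, once specialized to convex losses, introduces $\eta(x)=P(Y=1\mid X=x)$ and has four steps.
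\begin{enumerate}
\item Identify the Bayes classifier, and write $R(f)-R^*$ as the integral of $|2\eta-1|$ over the set where $f$ disagrees with it.
\item Prove $R_\phi^*=\E[C^*(\eta(X))]$ by choosing near-minimizers of $C(\eta(x),\cdot)$ measurably in $x$.
\item Show that a score of the wrong sign has conditional risk at least $\phi(0)$.
\item Show that $\psi$ is convex, and apply Jensen's inequality.
\end{enumerate}
The proof in~\cite{ZLT} quotes~\eqref{eq:BJM} and the invertibility of $\psi$, expands $\psi^{-1}$ at zero, and exchanges $\psi^{-1}$ with the $\mathcal{O}$ symbol. Later work extends~\eqref{eq:BJM} to restricted hypothesis classes~\cite{AMMZ} and finds the exponent for polyhedral and for smooth losses~\cite{FW,MMZ}. It also proceeds through conditional risks. The proof below omits all four steps as well as the inversion.

The closest idea that we know of comes from agnostic boosting. Kalai and Kanade~\cite{KK} lower a convex potential by adding either a weak hypothesis or a multiple of $-\sgn f$ to the current score $f$; see also Feldman~\cite{F}. Ghai and Singh~\cite{GS} state the underlying estimate in the following form: for a particular smooth loss that is linear on the negative half-line, the derivative of $R_\phi$ at $f$ in the direction $\sgn h-\sgn f$ is at most $-2(R(f)-R(h))$. We use the same direction. In place of a derivative and a smoothness bound, we use an inequality for finite steps, which holds for every convex loss and produces $\psi$ exactly.

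\section{The Rate of Convergence to the Bayes Risk}\label{sec:main}

\subsection{Intuition of the Proof}
Suppose that $h$ makes fewer errors than $f$. Wherever they disagree, push $f$ by a fixed amount toward the prediction of $h$. This raises the margins that $f$ got wrong and lowers those that it got right. By convexity, in both cases the change in the loss is least favorable when the margin starts at zero. We may therefore replace every starting margin by zero. The values of $f$ then drop out, and a chord of $\phi$ bounds what is left in terms of $R(f)-R(h)$.

\subsection{The Main Theorem}

\begin{lemma}\label{lem}
Let $\phi$ be convex and Bayes-risk consistent, and let $f,h$ be measurable. If $0<t\le R(f)-R(h)$, then
\[
\psi(t)\le R_\phi(f)-R_\phi^*.
\]
\end{lemma}

\begin{proof}
We start from the two-term case of Karamata's inequality:
\begin{equation}\label{eq:four}
\phi(a+b)+\phi(0)\le\phi(a)+\phi(b)\quad\text{if }ab\le0.
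\end{equation}
To see it, write $0=sa+(1-s)b$ with $s\in[0,1]$. Then $a+b=(1-s)a+sb$, and the convexity inequalities at these two points add up to~\eqref{eq:four}.

Now let
\[
d=\frac{t}{R(f)-R(h)}\cdot\frac{\sgn h-\sgn f}{2},
\]
and put $U=Yf(X)$ and $V=Yd(X)$. Then $|V|\le1$, and $\E V=t$ by~\eqref{eq:R}. Also $UV\le0$, because $f\sgn h\le|f|=f\sgn f$. For $z\ge0$, inequality~\eqref{eq:four} and convexity on $[-z,z]$ give
\begin{align*}
\phi(U+zV)+\phi(0)&\le\phi(U)+\phi(zV)\\
&\le\phi(U)+\tfrac{1+V}{2}\phi(z)+\tfrac{1-V}{2}\phi(-z).
\end{align*}
All terms are nonnegative, so we may take expectations:
\[
R_\phi(f+zd)+\phi(0)\le R_\phi(f)+C\bigl(\tfrac{1+t}{2},z\bigr).
\]
Since $R_\phi(f+zd)\ge R_\phi^*$, taking the infimum over $z\ge0$ and using~\eqref{eq:psi} proves the lemma.
\end{proof}

Taking $h$ to be a Bayes classifier recovers~\eqref{eq:BJM}. We do not need this, because the freedom to choose $t$ gives the rate directly. The following is~\cite[Theorem~2]{ZLT} with its constant made explicit.

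\begin{theorem}\label{thm}
Let $\phi$ be a convex Bayes-risk consistent loss with consistency intensity $I$ and conductivity $S$. Let $A,p>0$ and $K>1$. There is an $N$, depending only on $\phi,A,p,K$, such that for every $n\ge N$, every distribution, and every measurable $f$,
\begin{equation}\label{eq:main}
R_\phi(f)-R_\phi^*\le\frac{A}{n^p}
\ \Longrightarrow\
R(f)-R^*\le KA^I\frac{S}{n^{pI}}.
\end{equation}
In particular, if $R_\phi(f_n)-R_\phi^*\le\mathcal{O}(1/n^p)$ with probability at least $1-\delta$, then $R(f_n)-R^*\le\mathcal{O}(S/n^{pI})$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $t_n=KS(A/n^p)^I$, so that $t_n\to0$ and $Mt_n^\alpha=K^\alpha A/n^p$. Since $K^\alpha>1$, by~\eqref{eq:IS} there is an $N$ such that $t_n\le1$ and $\psi(t_n)>A/n^p$ for all $n\ge N$.

If $n\ge N$ and $R(f)-R^*>t_n$, then $R(f)-R(h)>t_n$ for some $h$, as $R^*$ is an infimum. Lemma~\ref{lem} gives
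\[
R_\phi(f)-R_\phi^*\ge\psi(t_n)>A/n^p.
\]
This proves~\eqref{eq:main}. The implication holds for every $f$, so it holds for $f_n$ on every sample, which gives the last claim.
\end{proof}

The range $0<I\le1$ of~\cite[Theorem~3]{ZLT} is also immediate. By nonnegativity and convexity,
\begin{equation}\label{eq:lin}
\begin{aligned}
C\bigl(\tfrac{1+t}{2},z\bigr)&=t\phi(z)+(1-t)\frac{\phi(z)+\phi(-z)}{2}\\
&\ge(1-t)\phi(0).
\end{aligned}
\end{equation}
Hence $\psi(t)\le\phi(0)t$, which forces $\alpha\ge1$ in~\eqref{eq:IS}.

\section{Applications}\label{sec:app}
Section~\ref{sec:ex} recovers the rates listed in~\cite{ZLT} for three common losses. Section~\ref{sec:scope} checks that the formulation of Theorem~\ref{thm} gives up nothing. Neither is part of the proof.

\subsection{Rates for Standard Losses}\label{sec:ex}

\emph{Example 1} (Hinge loss). For $\phi(z)=\max\{0,1-z\}$, equality holds in~\eqref{eq:lin} at $z=1$. Thus $\psi(t)=t$ and $I=S=1$, and the rate is $\mathcal{O}(n^{-p})$.

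\emph{Example 2} (Exponential loss). For $\phi(z)=e^{-z}$, we have $C^*(\eta)=2\sqrt{\eta(1-\eta)}$ and $\psi(t)=1-\sqrt{1-t^2}\sim t^2/2$. Thus $I=1/2$ and $S=\sqrt2$, and the rate is $\mathcal{O}(n^{-p/2})$.

\emph{Example 3} (Logistic loss). For $\phi(z)=\log_2(1+e^{-z})$, the function $C^*$ is the binary entropy and $\psi(t)\sim t^2/(2\ln2)$. Thus $I=1/2$ and $S=\sqrt{2\ln2}$, and the rate is $\mathcal{O}(n^{-p/2})$.

\subsection{Sharpness and Scope}\label{sec:scope}
First, the theorem fails for every $0<K<1$, by the tightness example of~\cite{BJM}. Let $X$ be constant, $P(Y=1)=(1-t)/2$, and $f=0$. Since $C(\eta,z)=C(1-\eta,-z)$, we have
\begin{equation}\label{eq:tight}
R(f)-R^*=t,\qquad R_\phi(f)-R_\phi^*=\psi(t).
\end{equation}
With $K<K'<1$ and $t=K'S(A/n^p)^I$, this violates~\eqref{eq:main} for all large $n$.

Second, the existence of $I$ and $S$ has to be assumed. The next example builds a loss from a prescribed $\psi$ by convex duality, in the spirit of~\cite{NWJ}.

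\begin{proposition}\label{prop}
There is a convex Bayes-risk consistent loss with $\psi(t)=e^{-2/t}$ on $(0,1]$. It satisfies~\eqref{eq:IS} for no $\alpha,M>0$.
\end{proposition}

\begin{proof}
Let $q(0)=0$ and $q(s)=e^{-2/s}$ for $s>0$. This function is convex on $[0,1]$, since $q''(s)=4(1-s)s^{-4}q(s)$. Define
\[
g(z)=\max_{0\le s\le1}\bigl(s|z|-q(s)\bigr),\quad
\phi(z)=q(1)-z+g(z).
\]
Then $\phi$ is convex, $\phi(0)=q(1)$, and the choice $s=1$ shows that $\phi\ge0$. For $0<t\le1$,
\[
C\bigl(\tfrac{1+t}{2},z\bigr)=q(1)-tz+g(z).
\]
The choice $s=t$ shows that this is at least $q(1)-q(t)$. Equality holds at $z=q'(t)>0$, where $s=t$ attains the maximum. Hence $\psi=q$. For $z\le0$, the choice $s=0$ gives $C(\frac{1+t}{2},z)\ge q(1)>C^*(\frac{1+t}{2})$. This verifies Definition~\ref{def:cons} for $\eta>1/2$, and symmetry gives the case $\eta<1/2$. Finally, $q(t)/t^\alpha\to0$ as $t\to0+$ for every $\alpha$.
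\end{proof}

For this loss, Lemma~\ref{lem} still converts an excess $\phi$-risk of at most $\varepsilon\in(0,1)$ into an excess risk of at most $2/\ln(1/\varepsilon)$. By~\eqref{eq:tight}, no bound by a positive power of $\varepsilon$ holds over all distributions.

Third, the loss must be fixed, because $N$ depends on it. In~\cite[Section~IV-B]{ZLT}, the theorem is applied to $\max\{0,1-z\}^{1+\Delta}$, for which $I=1/2$ and $S=\sqrt{2\Delta/(1+\Delta)}$. Substituting $\Delta=n^{-2}$ and $p=1/2$ suggests the rate $n^{-5/4}$, but a surrogate rate of $n^{-1/2}$ does not imply it. Let $X$ be uniform on $[0,1]$ and $Y=-1$. Let $f_n$ equal $0$ at the points of $[0,n^{-1/2}]$ outside the sample, and $-1$ elsewhere. For every $\Delta$, its empirical $\phi$-risk is zero, while both of its excess risks equal $n^{-1/2}$.

\section{Conclusions and Future Work}\label{sec:end}
We derived the rate theorem of Zhang, Liu, and Tao, together with the comparison inequality behind it, by taking the expectation of one pointwise inequality. The proof also gives $\psi(t)$ a direct meaning: it is the decrease in surrogate risk that a single line search guarantees whenever the probability of error can be lowered by $t$.

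Inequality~\eqref{eq:four} relies on the order of the real line. It would be interesting to know which multiclass losses satisfy a vector version of it, since these might admit equally short proofs.

\end{document}
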